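\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{definition}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\MM}{\operatorname{MM}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Pc}{\mathcal{P}}

\title{Estimating Kendall's tau matrices\\ is as hard as matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

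\begin{abstract}
Van der Spek and Derumigny proposed to speed up the estimation of a block-structured Kendall's tau matrix by averaging only a few entries of each block. We determine how fast any estimator can be at a given accuracy.
Consider $K$ groups of variables, possibly singletons. An estimator has precision $N$ if every average of its entries is as accurate as the same average of block estimators based on $N$ independent pairs of observations.
For $N\le K^2$, we prove that reaching precision $N$ costs as much as the exact multiplication of a $K\times N$ by an $N\times K$ integer matrix, and no more, up to logarithmic factors and the time needed to read the data.
The result covers biased and randomized estimators and uses no hardness conjecture.
For groups of even sizes, matching the block estimator entry by entry already requires Boolean matrix multiplication.
We then construct an unbiased estimator whose variance is within $o(n^{-2})$ of that of the sample Kendall's tau for every copula. For $n$ variables and $n$ observations it takes time $n^{8/3+o(1)}$ instead of $n^3$.
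In the same regime, $n$ conditional Kendall's tau matrices can be computed exactly with $O(n^{2.78})$ operations each.
Finally, the lower bound is carried over to the value at risk of Gaussian portfolios.
\end{abstract}

\section{Introduction}

The copula of a random vector $\X\in\Rb^p$ with continuous margins is commonly summarized by its Kendall's tau matrix $\T$. Given independent copies $\X_1,\dots,\X_n$ of $\X$, put $A_j(i,i'):=\sign(X_{i,j}-X_{i',j})$. The entries of $\T$ and of its sample version $\widehat\T$ are
\[
\tau_{j,j'}:=\E\big[A_j(1,2)A_{j'}(1,2)\big],
\qquad
\widehat\tau_{j,j'}:=\frac{1}{n(n-1)}\sum_{i\ne i'}A_j(i,i')A_{j'}(i,i').
\]
Knight's algorithm \cite{knight} computes one entry in time $O(n\log n)$. The whole matrix thus takes about $p^2n$ operations, which is cubic when $p$ is comparable to $n$.

\medskip

Perreault, Duchesne and Ne\v{s}lehov\'a \cite{perreault} studied variables that fall into exchangeable groups, and averaged $\widehat\T$ over the resulting blocks. Van der Spek and Derumigny \cite{vdsd} assumed only that the off-diagonal blocks of $\T$ are constant. To save time, they replaced the \emph{block estimator}, which averages a full block, by averages over a row, a diagonal or a random subset, and they compared the variances. Their work raises a question about all estimators: what is the least amount of computation that keeps the error at the level of the block estimator?

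\medskip

A classical upper bound comes from incomplete U-statistics \cite{blom,chenkato}. If only $N$ pairs of observations are used, all the estimates are obtained from one matrix product. It is not clear that such a product is needed, since an estimator has errors of order $N^{-1/2}$ anyway, and it does not have to reproduce any particular statistic.

\medskip

Computational lower bounds in statistics usually rest on average-case conjectures such as planted clique \cite{berthet}. Two works are closer to our question. For Gaussian covariance matrices, Cheng, Diakonikolas, Ge and Woodruff \cite[Section 6]{cheng} gave evidence that a matrix product cannot be avoided, including a lower bound for oblivious sketches. Musco et al.\ \cite{musco} reduced triangle detection to the accurate approximation of spectral sums of a given matrix. We know of no earlier equivalence between the estimation of a correlation matrix and exact matrix multiplication.

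\medskip

Our main result, Theorem~\ref{th:main}, is such an equivalence. The two matrices to be multiplied are encoded in a copula from which it is cheap to sample. On this copula, every accurate estimator is forced to return their product with perturbed weights, and to reveal these weights. The perturbation is then removed by iterative refinement, in the manner of \cite{wilkinson}.

\medskip

Incomplete U-statistics reproduce the variance of the sample Kendall's tau only to first order. We show that the second order can also be reached in subcubic time, by an estimator that is quadratic in a few matrix products. For the kernel estimator of the conditional Kendall's tau matrix considered in \cite{vdsd}, we give an exact algorithm with subcubic cost per conditioning point. Neither algorithm needs a block structure.

\medskip

Section~\ref{sec:KT} contains the lower bounds and the new estimator. Section~\ref{sec:CKT} treats the conditional case, and Section~\ref{sec:VaR} the value at risk. All proofs are given in the Appendix.

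\medskip

\noindent{\it Notations.}
The entrywise product is denoted by $\circ$, the Euclidean or Frobenius norm by $\|\cdot\|$, and the $e$-th unit vector by $\mathbf 1_e$. The sample size, the dimension and the number of groups are polynomially related, and $\Ot$ hides powers of their logarithms.
Unless stated otherwise, algorithms are randomized and run on a RAM with words of logarithmic length, and time means expected time on the worst input. Integer matrices have polynomially bounded entries. An estimator reads the $n\times p$ matrix of ranks, and returns polynomially bounded fractions with a fixed, polynomially bounded denominator.

We write $\MM(a,b,c)$ for the time taken by a deterministic algorithm to multiply an $a\times b$ by a $b\times c$ matrix. Numerical exponents are obtained from the following bound of \cite{uznanski}, which extends \cite{openai}; see \cite[Theorem 2.2]{bg}, where it is also credited to Amanov, van den Berg and Zuiddam. If the dimensions are $x^\alpha,x^\beta,x^\gamma$ in any order, with $\alpha\ge\beta\ge\gamma>0$, the time is at most $x^{\mu+o(1)}$, where
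\begin{equation}\label{eq:mm}
\mu=\alpha+\beta\ \text{ if }\gamma\le\frac{\alpha\beta}{\alpha+\beta},
\qquad
\mu=\frac{(\alpha\beta+\alpha\gamma+\beta\gamma)^2}{4\alpha\beta\gamma}\ \text{ otherwise.}
\end{equation}
The reductions themselves do not use \eqref{eq:mm}.

\section{Cost of estimating Kendall's tau matrix}\label{sec:KT}

\subsection{The structural assumption and the precision of an estimator}

\begin{assumption}\label{as:A1}
A partition $\Gc_1,\dots,\Gc_K$ of $\{1,\dots,p\}$ is given. For $k\ne l$, all the $\tau_{j,j'}$ with $j\in\Gc_k$ and $j'\in\Gc_l$ have a common value $\theta_{k,l}$.
\end{assumption}

This is the model of \cite{vdsd} with all off-diagonal blocks constant. When the groups are singletons, the assumption is void and the $\theta_{k,l}$ are the entries of $\T$. That case also describes the estimation of a diagonal block, on which nothing is assumed.

\medskip

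Let $\bar A_k$ be the mean of the $A_j$ over $j\in\Gc_k$. For a nonempty set $S$ of pairs $(k,l)$ with $k\ne l$, define
\[
g_S:=\frac1{|S|}\sum_{(k,l)\in S}\bar A_k\circ\bar A_l,
\qquad
\theta_S:=\E[g_S(1,2)],
\qquad
\sigma_S^2:=\Var[g_S(1,2)].
\]
For an estimator $\widetilde\theta=(\widetilde\theta_{k,l})$, we denote by $\widetilde\theta_S$ the mean of its entries over $S$. For the block estimator $\widehat\theta^B$, this mean is the U-statistic with kernel $g_S$, so that $\Var[\widehat\theta^B_S]\le2\sigma_S^2/n$ by \cite{hoeffding}. When the groups are singletons, the row, diagonal, random and block estimators of \cite{vdsd} are all of the form $\widehat\theta^B_S$.

\begin{definition}
An estimator has precision $N$ if, for every copula satisfying Assumption~\ref{as:A1} and every $S$,
\begin{equation}\label{eq:precision}
\E\big[(\widetilde\theta_S-\theta_S)^2\big]\le\frac{\sigma_S^2}{N}+K^{-20}.
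\end{equation}
It has rectangular precision $N$ if this holds for the sets $S=I\times J$ with $I$ and $J$ disjoint.
\end{definition}

The term $K^{-20}$ leaves room for rounding. The block estimator has precision $n/2$. An estimator whose mean squared errors are at most $\kappa$ times as large has precision $n/(2\kappa)$. For singletons, rectangular precision is the guarantee needed when the estimate must serve for any grouping of the variables.

\medskip

Precision $N\le n/2$ is attained by
\begin{equation}\label{eq:pairs}
\widetilde\theta_{k,l}:=\frac1N\sum_{i=1}^N\bar A_k(2i-1,2i)\,\bar A_l(2i-1,2i),
\end{equation}
at cost $\Ot(pN+\MM(K,N,K))$. If the $N$ pairs are instead drawn uniformly with replacement, the variance is at most $\Var[\widehat\theta^B_S]+\sigma_S^2/N$, see \cite{blom}. Taking $N$ of order $n\log n$ then recovers the asymptotic variance of the block estimator.

\subsection{Equivalence with matrix multiplication}

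The next theorem shows that no estimator is essentially faster than \eqref{eq:pairs}. It is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{th:main}
Let the group sizes be arbitrary, let $N\le\min(n/2,K^2)$, and let $t\ge np+K^2$. The following statements are equivalent.
\begin{itemize}
\item[(i)] Some estimator with precision $N$ can be computed in time $\Ot(t)$.
\item[(ii)] The product of any $K\times N$ and $N\times K$ integer matrices can be computed exactly in time $\Ot(t)$, with probability at least $2/3$.
\end{itemize}
If $N\le K$, they are also equivalent to the following one.
\begin{itemize}
\item[(iii)] Some estimator with rectangular precision $N$ can be computed in time $\Ot(t)$.
\end{itemize}
\end{theorem}

The computational benefit of the structural assumption is therefore exactly the replacement of $p$ by $K$ in one matrix product. For $N=K^\nu$ with $1/2\le\nu\le2$, the bound \eqref{eq:mm} gives the cost
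\[
\Ot(np)+K^{1+\nu+1/(4\nu)+o(1)}.
\]
When the second term dominates, a polynomially faster estimator would improve on \eqref{eq:mm}. Without structure and for $n\asymp p$, the best exponent of estimation equals the best exponent of randomized square matrix multiplication, which is at most $9/4$. Superquadratic lower bounds on matrix multiplication have been announced for arithmetic circuits, see \cite[Section 1]{bg}. We do not use them, and they do not cover all RAM algorithms.

\medskip

Theorem~\ref{th:main} asks for many averages at once. For the Boolean versions of matrix multiplication, individual entries suffice, and so does one average.

\begin{theorem}\label{th:boolean}
Let $N\le n$ and $t\ge np+K^2$.
\begin{itemize}
\item[(i)] Let all groups have even sizes. Suppose that an estimator computed in time $t$ satisfies
\[
\E\big[(\widetilde\theta_{k,l}-\theta_{k,l})^2\big]\le\frac{\sigma^2_{\{(k,l)\}}}{N}+\frac1{N^2}
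\qquad(k\ne l)
\]
for every copula satisfying Assumption~\ref{as:A1}. Then the Boolean product of any $K\times N$ and $N\times K$ matrices can be computed in time $\Ot(t)$.
\item[(ii)] Let the group sizes be arbitrary and $N\le K^2$. Suppose that an algorithm, given the ranks and one set $S$, returns in time $t$ a number satisfying \eqref{eq:precision} for every such copula. Then a triangle in a tripartite graph with parts of sizes $K,K,N$ can be detected in time $\Ot(t)$.
\end{itemize}
In both cases the answer is correct with probability $1-o(1)$.
\end{theorem}

The proof is in Appendix~\ref{app:boolean}. Part (i) applies, with $N$ of order $n$, to every estimator that matches the block estimator entry by entry up to a constant factor. Part (ii) shows that the difficulty remains when the output is a single number.

\begin{remark}
In both theorems, accuracy is needed only for copulas that are exchangeable within each group and have a positive polynomial density. Indeed, the copulas used in the proofs have this exchangeability. It is inherited by their Bernstein approximations, mixed with a vanishing proportion of the independence copula. The law of the ranks is continuous under weak convergence of copulas, so the assumed inequalities pass to the limit.
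\end{remark}

\noindent\textbf{Open problem 1.} Our hypotheses compare the error with $\sigma_S^2$, which depends on the copula. We do not know whether a uniform bound $C/n$ on the mean squared error of each entry is as expensive.

\subsection{Construction of a second-order estimator}\label{sec:construction}

We now drop the structural assumption and approximate $\widehat\T$ more closely than an incomplete U-statistic of the same cost. Write the ranks $0,\dots,n-1$ with $L:=\lceil\log_2n\rceil$ binary digits, the most significant first. For $1\le a\le L$, let $A_j^a(i,i')$ equal $A_j(i,i')$ if the ranks of $X_{i,j}$ and $X_{i',j}$ first differ at digit $a$, and $0$ otherwise. Then
\begin{equation}\label{eq:levels}
n(n-1)\,\widehat\tau_{j,j'}=\sum_{a,b=1}^L\langle A_j^a,A_{j'}^b\rangle .
\end{equation}
Fix an integer $1\le q\le n$. The terms with $2^{a+b}\le q$ are computed exactly. For binary words $x,y$, let $C(x,y)$ count the observations whose $j$-th rank starts with $x$ and whose $j'$-th rank starts with $y$. Counting concordant and discordant pairs gives
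\begin{equation}\label{eq:table}
\langle A_j^a,A_{j'}^b\rangle
=2\sum_{x\in\{0,1\}^{a-1}}\ \sum_{y\in\{0,1\}^{b-1}}
\big(C(x0,y0)\,C(x1,y1)-C(x0,y1)\,C(x1,y0)\big).
\end{equation}

Each remaining term is estimated. Put $H:=\lceil n2^{-\min(a,b)}/q\rceil$. Draw two uniform random maps $h,h':\{1,\dots,n\}\to\{1,\dots,H\}$, and keep the set $\mathcal E$ of pairs $e=(i,i')$ with $h(i)=h'(i')$. Give each pair a uniform bucket $\pi(e)\in\{1,\dots,qn\}$ and a uniform sign $\xi(e)$. For an $n\times n$ array $A$, define $\Phi A\in\Rb^{qn}$ by
\[
(\Phi A)_u:=\sum_{e\in\mathcal E:\ \pi(e)=u}\xi(e)A(e).
\]
We replace $\langle A_j^a,A_{j'}^b\rangle$ in \eqref{eq:levels} by $H\langle\Phi A_j^a,\Phi A_{j'}^b\rangle$. All these random choices are independent. They are renewed for each $(a,b)$ and shared by all $(j,j')$. The resulting estimator is denoted by $\widetilde\tau^{(q)}_{j,j'}$, for $j<j'$.

\medskip

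Sampling pairs through two hash functions follows \cite{amossen}. The signed buckets are the count sketch of \cite{charikar}, which Pagh \cite{pagh} applied to matrix products.

\subsection{Comparison of the variances}

\begin{theorem}\label{th:second}
For every data matrix without ties, $\widetilde\tau^{(q)}_{j,j'}$ has conditional mean $\widehat\tau_{j,j'}$ and conditional variance at most $48L^2/(nq^2)$. All these estimates can be computed in time
\[
\Ot\Big(\MM(p,qn,p)+\max_{uv\le q}\MM(up,n,vp)\Big),
\]
and in particular in time $\Ot(q\,\MM(p,n,p))$.
\end{theorem}

A budget of $q$ matrix products thus leaves an excess variance of order $1/(nq^2)$, up to logarithms. An incomplete U-statistic with the same budget leaves an excess of order $1/(nq)$.

\begin{corollary}\label{cor:second}
Let $p=n$ and $\varepsilon=n^{-o(1)}$. There is an unbiased estimator, computable in time $n^{8/3+o(1)}$, such that for every copula and all $j<j'$,
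\[
\Var[\widetilde\tau_{j,j'}]\le\Var[\widehat\tau_{j,j'}]+\frac{2\varepsilon}{n^2}.
\]
If $|\tau_{j,j'}|<1$, the ratio of the two variances is at most $1+\varepsilon/(1-\tau_{j,j'}^2)$.
\end{corollary}

Both results are proved in Appendix~\ref{app:second}. An incomplete U-statistic needs almost all pairs to achieve this. Consider the copula of $(U,\,U+\frac12\bmod1)$, with $U$ uniform on $[0,1]$. Its concordance signs are centered and uncorrelated, with variance $1$. A mean over $N$ pairs chosen independently of the data therefore has variance at least $1/N$, and the bound of the corollary forces $N\ge\binom n2/(1+\varepsilon)$.

\medskip

\noindent\textbf{Open problem 2.} We have not found an algorithm that computes $\widehat\T$ exactly in time $O(n^{3-c})$, for some $c>0$, when $p=n$.

\section{Fast computation of conditional Kendall's tau matrices}\label{sec:CKT}

An exact speed-up becomes possible when many weighted matrices are needed. Given a covariate value $\mathbf z$ and weights $w_i(\mathbf z)$, the estimator used in \cite{vdsd} is
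\[
\widehat\tau_{j,j'\mid\mathbf z}
:=\frac{1}{1-\sum_iw_i(\mathbf z)^2}\sum_{i,i'}w_i(\mathbf z)w_{i'}(\mathbf z)A_j(i,i')A_{j'}(i,i').
\]
At $m$ conditioning points, the weighted version of Knight's algorithm takes $O(mp^2n\log n)$ operations. We assume only that the weights are given and that the denominators are nonzero. The kernel and the dimension of the covariate are therefore arbitrary.

\begin{theorem}\label{th:conditional}
Let $1\le s\le n$ be an integer and $q:=\lceil n/s\rceil$. All the $\widehat\tau_{j,j'\mid\mathbf z}$ at $m$ conditioning points can be computed exactly with
\[
O\big(p\,\MM(p,ns,m)+pq\,\MM(pq,s,m)\big)
\]
arithmetic operations. For $p=m=n$ and a suitable $s$, this is $O(n^{3.78})$, that is, $O(n^{2.78})$ per matrix.
\end{theorem}

The proof, in Appendix~\ref{app:conditional}, separates close ranks from distant ranks, as in Matou\v{s}ek's dominance algorithm \cite{matousek}.

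\section{Application to the value at risk}\label{sec:VaR}

In \cite{vdsd}, the estimated matrix is used to evaluate the value at risk of a portfolio. For returns with law $\mathcal N(0,\Sigma)$, the value at risk of the portfolio $\delta\in\Rb^p$ is a known multiple of $(\delta^\top\Sigma\delta)^{1/2}$. A natural requirement on a symmetric estimator $\widetilde\Sigma$ is that
\begin{equation}\label{eq:portfolio}
\E\bigg[\Big(\frac{\delta^\top\widetilde\Sigma\delta}{\delta^\top\Sigma\delta}-1\Big)^2\bigg]\le\frac1N
\qquad\text{for all positive definite $\Sigma$ and all $\delta\ne0$.}
\end{equation}
The matrix $n^{-1}\sum_i\X_i\X_i^\top$ satisfies this with $N=n/2$. In this section, estimators read the observations themselves. Real arithmetic operations and standard Gaussian draws have unit cost.

\begin{theorem}\label{th:gauss}
Let $N\le n\le p$, and suppose that an estimator satisfying \eqref{eq:portfolio} can be computed in time $t\ge p^2$. Fix $c>0$. The product of any $p\times N$ and $N\times p$ matrices with entries in $[-1,1]$ can then be computed to within $p^{-c}$, with probability $1-o(1)$, in time $\Ot(t+\MM(p,N,n))$.
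\end{theorem}

This is proved in Appendix~\ref{app:gauss}. Let $N\asymp n=p^\nu$ with $1/2<\nu<1$. By \eqref{eq:mm}, the additional term has exponent at most $1+\nu+\nu^2/4$. This is smaller than the exponent $1+\nu+1/(4\nu)$ that \eqref{eq:mm} gives for the sample covariance matrix. An estimator with a smaller exponent than the latter would again improve matrix multiplication.

\section{Conclusion}

For the notion of precision studied here, the estimation of Kendall's tau matrices and exact matrix multiplication have the same complexity. A block structure helps by reducing the size of the product from the number of variables to the number of groups. Without any structure, the cubic cost can be avoided while keeping the variance of the sample Kendall's tau to second order. It can be avoided with no error at all when as many conditional matrices as observations are required. The numerical exponents rest on algorithms with very large constants, and we make no claim about running times at practical sample sizes.

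\appendix

\section{Proofs}

\subsection{Encoding vectors in a copula}

We use mixtures of extremal copulas, as in \cite{mcneil}.

\begin{lemma}\label{lem:encode}
Let $f_1,\dots,f_K\in\{-1,0,1\}^D$, where $f_k$ has no zero entry if $|\Gc_k|$ is odd. There is a copula, exchangeable within each group, under which
\[
\big(\bar A_k(1,2)\bar A_l(1,2)\big)_{k,l}
\quad\text{has the law of}\quad
\big(f_k(E)f_l(E)\big)_{k,l},
\]
with $E$ uniform on $\{1,\dots,D\}$. It satisfies Assumption~\ref{as:A1}, and the ranks of $n$ observations can be simulated in time $\Ot(np)$.
\end{lemma}

\begin{proof}
Draw $E$, and then a vector $s\in\{-1,1\}^p$ as follows. If $f_k(E)\ne0$, all the coordinates in $\Gc_k$ equal $f_k(E)$. Otherwise they form a uniformly random sign vector with sum zero, independently of the other groups. Set $\X:=Us$, where $U$ is independent and uniform on $[-1,1]$. The margins are uniform. The law is invariant under permutations within groups, which implies Assumption~\ref{as:A1}.

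For two observations, let $i\in\{1,2\}$ be the one with the larger $|U_i|$. The sign vector of $\X_1-\X_2$ is $s_i$ or $-s_i$, and $E_i$ is uniform. Averaging over each group proves the identity in law.

Finally, the ranks depend only on the $s_i$, the signs of the $U_i$ and the order of the $|U_i|$. We may therefore replace the $|U_i|$ by a uniform permutation of $1,\dots,n$, and sort each column.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

Assume (ii). After multiplication by $N|\Gc_k||\Gc_l|$, the estimates \eqref{eq:pairs} are the entries of an integer product of the required shape. The entrywise median of $O(\log K)$ runs is wrong with probability at most $K^{-21}$. Truncate the estimates to $[-1,1]$ and round them to within $K^{-21}$. The mean squared errors increase by $O(K^{-21})$, which proves (i). Clearly (i) implies (iii).

For the converse, assume (i), or assume (iii) and $N\le K$. We may suppose that $K$ is large and that $N\ge16$, since $t\ge K^2$. Put $r:=\lfloor K/8\rfloor$ and
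\[
D:=\min(\lfloor N/16\rfloor,r^2)\ \text{ under (i)},
\qquad
D:=\min(\lfloor N/16\rfloor,r)\ \text{ under (iii)}.
\]
Splitting the matrices into submatrices, signs and binary digits leaves $O(\log^2K)$ instances of the following task: given $x_1,\dots,x_r,y_1,\dots,y_r\in\{0,1\}^D$, compute all the $\langle x_j,y_k\rangle$. We solve it in time $\Ot(t)$ with failure probability $O(1/K)$.

\subsubsection*{Step 1: one call gives a product with known weights}

We show how to draw, in time $\Ot(t)$, a matrix $Z$ and a vector $v\in\Rb^D$ such that, for all $e,j,k$,
\begin{equation}\label{eq:onecall}
\E|v(e)-1|\le\frac12,
\qquad
\E\big|Z_{j,k}-\langle v\circ x_j,y_k\rangle\big|\le K^{-6}.
\end{equation}

We use $2r$ \emph{left} vectors $x_1,\dots,x_r,f_1,\dots,f_r$ and $2r$ \emph{right} vectors $y_1,\dots,y_r,g_1,\dots,g_r$. The $f_a,g_b\in\{-1,0,1\}^D$ are specified below. Write each of these $4r$ vectors as the mean of two sign vectors, and assign the $8r$ sign vectors to distinct groups. The remaining groups receive $(1,\dots,1)$. Simulate a sample by Lemma~\ref{lem:encode}, and run the estimator.

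For a left vector $f$ and a right vector $g$, let $\Lambda(f,g)$ be $D$ times the mean of the four estimates between the groups of $f$ and those of $g$. Let $\Pc$ be a nonempty collection of such pairs, and put $\phi:=\sum_{(f,g)\in\Pc}f\circ g$. The corresponding set $S$ has $4|\Pc|$ elements, and $g_S(1,2)$ has the law of $\phi(E)/|\Pc|$. Hence
\[
\theta_S=\frac{\sum_e\phi(e)}{D|\Pc|},
\qquad
\sigma_S^2\le\frac{\|\phi\|^2}{D|\Pc|^2}.
\]
Multiplying \eqref{eq:precision} by $D^2|\Pc|^2$ and using $D\le N/16$, we obtain
\begin{equation}\label{eq:key}
\E\bigg[\Big(\sum_{(f,g)\in\Pc}\Lambda(f,g)-\sum_e\phi(e)\Big)^2\bigg]
\le\frac{\|\phi\|^2}{16}+D^2|\Pc|^2K^{-20}.
\end{equation}
Under (iii), this holds whenever $\Pc$ is a Cartesian product. In both cases we set $Z_{j,k}:=\Lambda(x_j,y_k)$.

\medskip

\emph{Under (i).} Choose an injection $e\mapsto(a_e,b_e)$ into $\{1,\dots,r\}^2$. Let $f_a(e)=-1$ if $a_e=a$, let $g_b(e)=1$ if $b_e=b$, and let all other entries vanish. Then $f_{a_e}\circ g_{b_e}=-\mathbf 1_e$. Define $v(e):=-\Lambda(f_{a_e},g_{b_e})$. For this single pair, \eqref{eq:key} gives $\E[(v(e)-1)^2]\le1/4$.

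Next, let $\Pc$ consist of $(x_j,y_k)$ and of the $(f_{a_e},g_{b_e})$ with $x_j(e)y_k(e)=1$. Then $\phi=0$, and the first sum in \eqref{eq:key} is $Z_{j,k}-\langle v\circ x_j,y_k\rangle$. Since $D\le K^2$ and $|\Pc|\le K^2$, its second moment is at most $K^{-12}$. This proves \eqref{eq:onecall}.

\medskip

\emph{Under (iii).} Let $f_e=g_e=-\mathbf 1_e$ for $e\le D$, the others being zero, and define $v(e):=\Lambda(f_e,g_e)$. Again $\E[(v(e)-1)^2]\le1/4$. Each of the quantities
\[
Z_{j,k}+\sum_ex_j(e)\Lambda(f_e,y_k)
\qquad\text{and}\qquad
\Lambda(f_e,y_k)+y_k(e)v(e)
\]
is a sum over a Cartesian product $\Pc$ with $\phi=0$ and $|\Pc|\le K$. As $D\le K$, each has mean absolute value at most $K^{-8}$. Subtract from the first quantity the second ones with $x_j(e)=1$. What remains is $Z_{j,k}-\langle v\circ x_j,y_k\rangle$, and \eqref{eq:onecall} follows.

\subsubsection*{Step 2: removing the weights}

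Let $B:=K^3$. We maintain a matrix $C$ and a vector $\rho\in\Rb^D$, starting from $C=0$ and $\rho=(B,\dots,B)$. For the analysis, put
\[
\Delta_{j,k}:=B\langle x_j,y_k\rangle-C_{j,k}-\langle\rho\circ x_j,y_k\rangle ,
\]
which is initially zero.

In one round, let $\rho^*$ be $\rho$ rounded towards zero. The binary digits of its positive and negative parts give $\rho^*=\sum_lc_lu_l$, where the $u_l\in\{0,1\}^D$ are nonzero and the $c_l$ are distinct signed powers of two. They satisfy
\[
\sum_l|c_l|\,\|u_l\|_1\le\|\rho\|_1,
\qquad
\sum_l|c_l|\le4\|\rho\|_1 .
\]
For each $l$, apply Step 1 with fresh randomness to the vectors $u_l\circ x_j$ and $y_k$. Call the result $(Z^l,v^l)$, and update
\[
C':=C+\sum_lc_lZ^l,
\qquad
\rho':=\rho-\sum_lc_l\,u_l\circ v^l=(\rho-\rho^*)+\sum_lc_l\,u_l\circ(1-v^l).
\]
By \eqref{eq:onecall}, conditionally on the previous rounds,
\[
\E\|\rho'\|_1\le D+\tfrac12\|\rho\|_1,
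\qquad
\E|\Delta'_{j,k}-\Delta_{j,k}|\le4K^{-6}\|\rho\|_1 .
\]
After $i$ rounds we thus have $\E\|\rho\|_1\le2D+2^{-i}BD$.

Run $\lceil\log_2B\rceil$ rounds. The values of $\E\|\rho\|_1$ at the start of these rounds sum to at most $4BD$, and the final value is at most $3D$. Summing the bound on $\Delta$ over all entries yields
\[
\E\max_{j,k}\big|\langle x_j,y_k\rangle-C_{j,k}/B\big|
\le\frac{3D+K^2\cdot4K^{-6}\cdot4BD}{B}
\le\frac3K+\frac{16}{K^2}.
\]
Rounding $C/B$ to the nearest integers therefore gives all the inner products with probability $1-O(1/K)$.

To control the running time, abort if $\|\rho\|_1>K^6$ at the start of a round. This has probability at most $4BD/K^6\le4/K$. Otherwise each round makes $O(\log K)$ calls. Since the $c_l$ are integers, $C$ and $\rho$ keep a fixed denominator, and all numbers have $O(\log K)$ digits. The total time is $\Ot(t)$. \qed

\subsection{Proof of Theorem~\ref{th:boolean}}\label{app:boolean}

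Suppose that $m\ge0$ is an integer and that a random variable $Y$ satisfies
\begin{equation}\label{eq:detect}
\E[(Y-m)^2]\le\frac{m^2}{16}+\frac1{256}.
\end{equation}
If $m=0$, then $Y\ge1/2$ has probability at most $1/64$. If $m\ge1$, then $Y<1/2$ implies $|Y-m|>m/2$, which has probability at most $1/4+1/64<1/3$. A majority vote over $O(\log K)$ independent copies thus decides whether $m=0$, with error probability at most $K^{-3}$. As before, we may assume that $K$ is large and $N\ge16$.

\medskip

(i) Split the product into a bounded number of instances with $\lfloor K/2\rfloor$ vectors $x_j$ and as many vectors $y_k$ in $\{0,1\}^D$, where $D=\lfloor N/16\rfloor$. Since the groups have even sizes, Lemma~\ref{lem:encode} allows us to assign each vector to one group. For the groups of $x_j$ and $y_k$, the kernel is a Bernoulli variable with mean $m/D$, where $m=\langle x_j,y_k\rangle$. Let $Y$ be $D$ times the corresponding estimate. Then
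\[
\E[(Y-m)^2]\le\frac{Dm}{N}+\frac{D^2}{N^2},
\]
and \eqref{eq:detect} holds because $m\le m^2$. Each run provides such a variable for all $(j,k)$, and a union bound concludes.

\medskip

(ii) Take $r$ and $D$ as in case (i) of Appendix~\ref{app:main}. Split the graph into a bounded number of graphs with parts of sizes $r,r,D$. Let $x_j$ and $y_k$ indicate the neighborhoods in the third part, and let $\Pc$ be the set of edges between the first two parts, which we may assume nonempty.

Then $\phi(e)\ge0$ counts the triangles through $e$. The total number of triangles is $m=\sum_e\phi(e)\ge\|\phi\|$. Run the algorithm on the set $S$ associated with $\Pc$, and let $Y$ be $D|\Pc|$ times its output. The computation leading to \eqref{eq:key} gives \eqref{eq:detect}. \qed

\subsection{Proofs of Theorem~\ref{th:second} and Corollary~\ref{cor:second}}\label{app:second}

Each row of $A_j^a$ has at most $2^{L-a}$ nonzero entries, so $\|A_j^a\|^2\le2n^22^{-a}$. Fix $(a,b)$ with $2^{a+b}>q$, and write $F:=A_j^a$, $G:=A_{j'}^b$ and $V:=(H-1)\|F\circ G\|^2$. Then
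\[
V\le\frac{n2^{-\min(a,b)}}{q}\cdot2n^22^{-\max(a,b)}\le\frac{2n^3}{q^2},
\qquad
\|F\|^2\|G\|^2\le\frac{4n^4}{q}.
\]

The events $\{e\in\mathcal E\}$ have probability $1/H$. They are pairwise independent, because two distinct pairs differ in the argument of $h$ or in that of $h'$. Let $F_{\mathcal E}$ and $G_{\mathcal E}$ be the restrictions to $\mathcal E$. It follows that $H\langle F_{\mathcal E},G_{\mathcal E}\rangle$ has mean $\langle F,G\rangle$ and variance $V$, and that
\[
H^2\,\E\big[\|F_{\mathcal E}\|^2\|G_{\mathcal E}\|^2\big]=\|F\|^2\|G\|^2+V .
\]
Given $\mathcal E$, the variable $\langle\Phi F,\Phi G\rangle$ has mean $\langle F_{\mathcal E},G_{\mathcal E}\rangle$ and variance
\[
\frac1{qn}\sum_{e\ne e'\in\mathcal E}\big(F(e)^2G(e')^2+F(e)G(e)F(e')G(e')\big)
\le\frac{2}{qn}\|F_{\mathcal E}\|^2\|G_{\mathcal E}\|^2 .
\]
By the law of total variance, and since $qn\ge2$,
\[
\Var\big[H\langle\Phi F,\Phi G\rangle\big]
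\le V+\frac2{qn}\Big(\frac{4n^4}q+V\Big)\le\frac{12n^3}{q^2}.
\]
There are at most $L^2$ independent terms in \eqref{eq:levels}. Dividing by $n^2(n-1)^2\ge n^4/4$ proves the statements on the mean and the variance.

\medskip

We turn to the running time. When $2^{a+b}\le q$, all the counts in \eqref{eq:table} are the entries of one product of indicator matrices, of sizes $2^ap\times n$ and $n\times2^bp$.

When $2^{a+b}>q$, the array $A_j^a$ has on average at most $2n^22^{-a}/H\le2qn$ nonzero entries in $\mathcal E$, and the same bound holds for $A_j^b$. The nonzero entries of $A_j^a$ in $\mathcal E$ are the pairs $(i,i')$ whose ranks share $a-1$ digits, differ at the next one, and satisfy $h(i)=h'(i')$. After sorting the observations by these keys, the pairs can be listed in time proportional to their number. The values $\pi(e)$ and $\xi(e)$ are drawn when first needed, and stored. All the sketches thus cost $\Ot(pqn)$, and their inner products cost $\MM(p,qn,p)$. Each of the products above splits into at most $q$ products of shape $(p,n,p)$. This proves the theorem.

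\medskip

For the corollary, take $q:=\lceil L\sqrt{24n/\varepsilon}\rceil$, so that the conditional variance is at most $2\varepsilon/n^2$. The law of total variance gives the first inequality. The bound on the ratio follows from $\Var[\widehat\tau_{j,j'}]\ge2(1-\tau_{j,j'}^2)/(n(n-1))$, a consequence of Hoeffding's variance formula \cite{hoeffding}.

Up to padding and factors $n^{o(1)}$, every product has dimensions $n^\alpha,n^\beta,n$ with $\alpha,\beta\ge1$ and $\alpha+\beta=5/2$. With $x:=\alpha\beta\in[3/2,25/16]$, the exponent in \eqref{eq:mm} is $(x+5/2)^2/(4x)$. It decreases on this interval and equals $8/3$ at $x=3/2$. \qed

\subsection{Proof of Theorem~\ref{th:conditional}}\label{app:conditional}

Cut the ranks of each variable into $q$ consecutive bins of size at most $s$. Write $A_j=A_j^{\mathrm{in}}+A_j^{\mathrm{out}}$, where $A_j^{\mathrm{in}}$ keeps the pairs lying in the same bin. There are at most $ns$ such pairs, and
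\[
A_j\circ A_{j'}
=A_j^{\mathrm{in}}\circ A_{j'}
+A_j^{\mathrm{out}}\circ A_{j'}^{\mathrm{in}}
+A_j^{\mathrm{out}}\circ A_{j'}^{\mathrm{out}} .
\]

For the first term, fix $j$ and let $(i,i')$ range over the support of $A_j^{\mathrm{in}}$. Multiply the matrix with entries $A_j(i,i')A_{j'}(i,i')$, whose rows are indexed by $j'$, by the matrix with entries $w_i(\mathbf z)w_{i'}(\mathbf z)$, whose columns are indexed by $\mathbf z$. This gives the contribution for all $j'$ and $\mathbf z$, at cost $\MM(p,ns,m)$. The second term is handled in the same way with $j'$ fixed.

For the third term, let $W(x,y)$ be the total weight, at $\mathbf z$, of the observations in bin $x$ of variable $j$ and bin $y$ of variable $j'$. For fixed $(j,x)$, these numbers for all $(j',y)$ and $\mathbf z$ form the product of a $pq\times s$ indicator matrix and an $s\times m$ matrix of weights. There are $pq$ such products. The contribution is
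\[
\sum_{x,y}W(x,y)\sum_{x',y'}\sign(x-x')\sign(y-y')W(x',y').
\]
Two-dimensional cumulative sums evaluate it in $O(q^2)$ operations, which is linear in the size of the table. This proves the general bound.

For $p=m=n$, choose $s=\lceil n^{0.62}\rceil$. By \eqref{eq:mm}, the two terms have exponents at most $1+2.775$ and $1.38+2.383$. \qed

\subsection{Proof of Theorem~\ref{th:gauss}}\label{app:gauss}

Write $|u|_\Sigma^2:=u^\top\Sigma u$. If $|u|_\Sigma=|v|_\Sigma=1$, then $|u+v|_\Sigma^2+|u-v|_\Sigma^2=4$. Applying \eqref{eq:portfolio} to $u+v$ and $u-v$, polarizing and rescaling, we get for all $u,v$,
\begin{equation}\label{eq:polar}
\E\big[(u^\top(\widetilde\Sigma-\Sigma)v)^2\big]\le|u|_\Sigma^2\,|v|_\Sigma^2/N .
\end{equation}

We may assume $N\ge8$. Put $D:=\lfloor N/8\rfloor$, $r:=\lfloor p/3\rfloor$ and $\eta:=p^{-c-3}$. It suffices to approximate $FG^\top$ for $F,G\in[-1,1]^{r\times D}$. With independent standard Gaussian vectors $Z,\xi^0,\xi^1,\xi^2$, define
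\[
X^0:=Z+\eta\xi^0,\qquad X^1:=FZ+\eta\xi^1,\qquad X^2:=GZ+\eta\xi^2,
\]
and add independent standard Gaussian coordinates to reach dimension $p$. The covariance matrix is positive definite, and $n$ observations can be simulated at cost $O(\MM(p,N,n))$. Run the estimator, and let $\widetilde\Sigma_{10}$ and $\widetilde\Sigma_{12}$ be its blocks for $(X^1,X^0)$ and $(X^1,X^2)$. With $F':=F-\widetilde\Sigma_{10}$ and $\Delta:=\widetilde\Sigma_{12}-\widetilde\Sigma_{10}G^\top$, we have
\begin{equation}\label{eq:refine}
FG^\top=\widetilde\Sigma_{12}+F'G^\top-\Delta .
\end{equation}

The covariance between $X^1$ and $X^0$ is $F$. The matrix $\Delta$ is the estimated covariance between $X^1$ and $X^2-GX^0$. These two vectors are independent, and the coordinates of the second have variance at most $\eta^2(1+D)\le\eta^2N$. Therefore \eqref{eq:polar} gives, for an arbitrary real matrix $F$,
\[
\E\|F'\|^2\le\frac14\big(\|F\|^2+p\eta^2\big),
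\qquad
\E\|\Delta\|^2\le p\eta^2\big(\|F\|^2+p\eta^2\big).
\]

Repeat with $F'$ in place of $F$ and a fresh sample, for $\lceil\log_2(1/\eta)\rceil$ rounds, and add up the matrices $\widetilde\Sigma_{12}$. After $i$ rounds, the current matrix $F_i$ satisfies $\E\|F_i\|^2\le4^{-i}p^2+p\eta^2$. By \eqref{eq:refine} and $\|G\|\le p$, the root mean square Frobenius error of the sum is $O(p^2\eta\log(1/\eta))=o(p^{-c})$. Markov's inequality completes the proof. \qed

\end{document}
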